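\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand\spn[1]{{\left\|#1\right\|_{sp}}}
\newcommand\E{\mathbb{E}}
\newcommand\U{\mathcal{U}}
\newcommand\ind{\mathbf{1}}
\newcommand\Play{\textsc{Play}}

\title{On the Memory Needed by Non-Stationary Policies \\ in Approximate Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study $\gamma$-discounted Markov Decision Processes whose Bellman operator can be applied only up to an error $\epsilon$, and we ask how well one can act with room for $m$ value functions. With $H=\frac{1}{1-\gamma}$, looping over the last $m \le H$ greedy policies of Value Iteration guarantees a loss of order $H^2\epsilon/m$, so that a loss linear in $H$ costs about $H$ functions. We show that this guarantee is optimal, constant included, among agents that finish computing before they start acting. We then show that agents that keep computing need exponentially less memory for a nearly linear loss, even if a discarded function can never be reproduced. Their best possible loss lies between $\rho H\epsilon$ and $(\rho+2)H\epsilon$, where $\rho$ is the largest integer such that $\binom{m+\rho}{m}\le H+1$. For fixed $m$ this is asymptotic to $(m!)^{1/m}H^{1+1/m}\epsilon$, so a second function already lowers the classical exponent from $2$ to $3/2$. With $O(\log H)$ functions and on average $O(\log H)$ backups per action, the loss is $O(\epsilon H\log H)$. The lower bounds hold for randomized, history-dependent agents that obtain their functions by approximate backups.
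\end{abstract}

\vspace{1cm}
Take a Markov Decision Process (MDP) with countably many states, finitely many actions in each state, bounded rewards $r$ and discount factor $\gamma\in(0,1)$, and write $H=\frac{1}{1-\gamma}$. Assume that one computes with it through approximate \emph{backups} of action-value functions:\footnote{Here $\spn{e}=\sup e-\inf e$. The state-value recursion $v\mapsto Tv+e$ with exact greedy policies, used in \cite{scherrer}, takes this form with $q=r+\gamma Pv$. The error becomes $\gamma Pe$, so $\epsilon$ should be replaced by $\gamma\epsilon$ when comparing our bounds with those of \cite{scherrer}.}
\[
q\;\mapsto\; Tq+e,\qquad (Tq)(s,a)=r(s,a)+\gamma\,\E\big[\max_{a'}q(s',a')\,\big|\,s,a\big],\qquad \spn{e}\le\epsilon .
\]
The error $e$ may depend on everything that happened before the call. In particular, two backups of the same function need not agree, as when each is a regression on fresh samples. One starts from a function $q_0$ with $\spn{q_*-q_0}\le\Delta$. The \emph{loss} of a way of acting from a state $s_0$ is $v_*(s_0)-\E\sum_{t\ge0}\gamma^t r(s_t,a_t)$. The reference result is due to Scherrer \cite{scherrer}; we will recover it from Proposition~\ref{seam}.

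\begin{theorem}[\cite{scherrer}]
\label{loop}
Let $q_1,q_2,\dots$ be successive backups of $q_0$. The policy that is greedy with respect to $q_{k+m},q_{k+m-1},\dots,q_{k+1}$ in turn, and then starts over, has loss at most
\[
\frac{H\epsilon}{1-\gamma^m}+H\gamma^k\Delta .
\]
\end{theorem}

The leading term is the classical $H^2\epsilon$ for $m=1$. Bringing it down to $O(H\epsilon)$ takes about $H$ functions, each of which may be a large neural network. This drawback is pointed out in \cite{sl}, and Xie and Jiang \cite{xj} regard it as the reason why the method has not been adopted. To decide whether it can be avoided, we must say what else could be done with the same memory.

An \emph{agent with memory $m$} has $m$ registers, each holding one function, and has free read-only access to $q_0$. It may back up $q_0$ or the content of a register, and write the result in any register, possibly the same one. It may do so in a preliminary phase, before seeing $s_0$, and before each action. It observes states and rewards, and may evaluate $q_0$ and its registers, for all actions, at any state visited so far. It may randomize, remember all that it has observed, and use this in any way to choose its backups and actions. It knows $\gamma$, $\epsilon$ and $\Delta$, but not the MDP. The number of backups made before its $t$-th action must have some bound, however large, that does not depend on the MDP. The agent is \emph{offline} if all its backups are made in the preliminary phase.

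The policy of Theorem~\ref{loop} is offline, and it ignores most of these possibilities. Our first result is that it loses nothing by doing so.

\begin{theorem}
\label{offline}
For all $\gamma$, $\epsilon>0$, $m\ge1$ and $\eta>0$, there is a $\Delta$ with the following property. For every offline agent with memory $m$, there are a deterministic MDP, a function $q_0$ and errors for which the loss is at least
\[
\frac{H\epsilon}{1-\gamma^m}-\eta .
\]
If the agent is deterministic, two actions per state suffice.
\end{theorem}

One may instead discard functions and compute them again when their turn comes. This seems to ruin the argument behind Theorem~\ref{loop}, which needs the function played at time $t+1$ to be the very one whose backup was played at time $t$. It turns out that the damage is at most proportional to the number of backups that are redone, and that a good schedule keeps this number small. Our main result determines the resulting trade-off.

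\begin{theorem}
\label{main}
Let $m\ge1$, and let $\rho$ be the largest integer such that $\binom{m+\rho}{m}\le H+1$.
\begin{itemize}
\item[(i)] For all $j\ge1$ and $k\ge0$, there is a deterministic agent with memory $m$ that makes $k+1$ preliminary backups, then on average fewer than $j$ backups per action, and whose loss is at most
\begin{equation}
\label{anyj}
\left(\frac{1}{1-\gamma^K}+j-1\right)H\epsilon+H\gamma^k\Delta,\qquad\text{where } K=\binom{m+j-1}{j}.
\end{equation}
For $j=\rho+1$, its loss is at most $(\rho+2)H\epsilon+H\gamma^k\Delta$.
\item[(ii)] Theorem~\ref{offline} holds for all agents with memory $m$, offline or not, with the bound $\max(\rho,1)\,H\epsilon-\eta$.
\end{itemize}
\end{theorem}

For $j=1$, Equation~\eqref{anyj} is the bound of Theorem~\ref{loop}. For $j=2$, one gets a loop of length $m(m+1)/2$ out of $m$ registers, at an additive price $H\epsilon$. Letting $k\to\infty$ and $\eta\to0$, the optimal worst-case loss lies between $\rho H\epsilon$ and $(\rho+2)H\epsilon$. This has three consequences as $\gamma\to1$.
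\begin{itemize}
\item For fixed $m$, we have $\rho\sim(m!\,H)^{1/m}$, so the optimal loss is
\[
(1+o(1))\;\frac{(m!)^{1/m}}{(1-\gamma)^{1+1/m}}\;\epsilon .
\]
\item For $m=\lceil\log_2(H+2)\rceil$, we have $\rho<m$ because $\binom{2m}{m}\ge2^m$. The loss is then $O(\epsilon H\log H)$, whereas an offline agent needs $\Omega(H/\log H)$ registers to reach it.
\item A loss $O(H\epsilon)$ is attainable with memory $H^\alpha$ for every $\alpha>0$, and is not attainable with memory $H^{o(1)}$.
\end{itemize}
For instance, when $\gamma=0.999$ the optimal losses, in units of $H\epsilon$, are as follows.
\begin{center}
\begin{tabular}{l|cccccc}
$m$ & 1 & 2 & 3 & 4 & 7 & 10\\ \hline
offline agents (rounded) & 1000 & 500 & 334 & 250 & 143 & 100\\
all agents & 1000 & 43--45 & 16--18 & 10--12 & 5--7 & 4--6
\end{tabular}
\end{center}

In all the proofs, a function is identified by its genealogy. The \emph{name} of $q_0$ is the empty word $o$, and the result of the $i$-th backup of the function named $f$ is named by the word $fi$. We write $q_f$ for the function named $f$, and call the length $|f|$ its \emph{age}. For $f\neq o$, the \emph{parent} $\sigma f$ is obtained by deleting the last letter. The \emph{ancestors} of $f$ are $f,\sigma f,\sigma^2f,\dots,o$. Each name is computed at most once. We begin with a bound for any order of play.

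\begin{proposition}
\label{seam}
Consider an agent that follows a fixed schedule of backups, and that is greedy at time $t$ with respect to $q_{f_t}$, where the names $f_t$ are fixed and $|f_t|>k$. For $t\ge1$, let $d_t$ be the least $d\ge0$ such that $\sigma^{d+1}f_{t-1}=\sigma^{d}f_t$, with $d_t=\infty$ if there is none, and let $d_0=\infty$. Then the loss is at most
\[
H\epsilon\sum_{t\ge0}\gamma^t\,(1-\gamma^{d_t})+H\gamma^k\Delta .
\]
\end{proposition}

Theorem~\ref{loop} is the case where $d_t=\infty$ when $m$ divides $t$, and $d_t=0$ otherwise.

\begin{proof}
Shifting $q_0$ or an error by a constant only shifts the later functions by constants. As in \cite{scherrer}, we may thus assume that $\|q_*-q_0\|_\infty\le\Delta/2$ and that $\|e\|_\infty\le\epsilon/2$ for all errors. Put $\kappa_t=H\epsilon(1-\gamma^{d_t})+\gamma^k\Delta$.

Since $T$ is a $\gamma$-contraction, every function of age at least $k$ is within $\kappa_0/2$ of $q_*$. For the same reason, two functions that are each obtained by $d$ successive backups from a common function are within $H\epsilon(1-\gamma^d)$ of one another. Whether or not $d_t$ is finite, it follows that $\|q_{\sigma f_{t-1}}-q_{f_t}\|_\infty\le\kappa_t$ for $t\ge1$.

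Let $x_t=\E\,q_{f_t}(s_t,a_t)=\E\max_a q_{f_t}(s_t,a)$, which is a bounded sequence. As $q_{\sigma f_t}$ is determined before $s_{t+1}$ is drawn,
\begin{align*}
x_t&\le\E\,r(s_t,a_t)+\gamma\,\E\max_a q_{\sigma f_t}(s_{t+1},a)+\epsilon/2\\
&\le\E\,r(s_t,a_t)+\gamma x_{t+1}+\gamma\kappa_{t+1}+\epsilon/2 .
\end{align*}
Multiply by $\gamma^t$, sum over $t$, and use $v_*(s_0)\le x_0+\kappa_0/2$. The loss is at most $\kappa_0/2+H\epsilon/2+\sum_{t\ge1}\gamma^t\kappa_t\le\sum_{t\ge0}\gamma^t\kappa_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Let $K(m,j)=\binom{m+j-1}{j}$, so that $K(1,j)=K(m,0)=1$ and otherwise $K(m,j)=K(m-1,j)+K(m,j-1)$. For a name $f$ held in a register, define the procedure $\Play(f,m,j)$ as follows.
\begin{quote}
If $m=1$ or $j=0$, take one action that is greedy with respect to $q_f$. Otherwise:
\begin{enumerate}
\item in one free register, obtain $g$ from $f$ by $K(m,j-1)$ successive backups;
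\item run $\Play(g,m-1,j)$, then free the register of $g$;
\item run $\Play(f,m,j-1)$.
\end{enumerate}
\end{quote}
Say that a descendant $g$ of $f$ has \emph{generation} $|g|-|f|$, and write $K=K(m,j)$. Induction on $m+j$ gives three facts about a call.
\begin{itemize}
\item[(a)] It uses at most $m$ registers, including that of $f$, which it leaves intact. It takes $K$ actions, greedy with respect to descendants of $f$ of generations $K-1,K-2,\dots,0$.
\item[(b)] The backups that precede its first action form a single line of length $K-1$, from $f$ to the first function played.
\item[(c)] It computes each generation at most $j$ times, and makes $C=(m-1)\binom{m+j-1}{m}$ backups in all.
\end{itemize}
For the count in (c), the three steps contribute $\binom{m+j-2}{m-1}$, $(m-2)\binom{m+j-2}{m-1}$ and $(m-1)\binom{m+j-2}{m}$. Since $jK=m\binom{m+j-1}{m}$, we have $C<jK$ for $j\ge1$.

The agent obtains $f$ from $q_0$ by $k+1$ backups, and then repeats $\Play(f,m,j)$ forever. Number the actions of one repetition $0,\dots,K-1$. For $1\le t<K$, let $b_t$ be the number of backups made between actions $t-1$ and $t$. These two actions are the last one of step~2 and the first one of step~3 in some call, with argument $f'$ say. By (a) and (b), both $\sigma f_{t-1}$ and $f_t$ descend from $f'$ through $b_t$ backups, so $d_t\le b_t$. Moreover, the backups made between the two actions produce the generations $K-1-n$ of $f$, for $t\le n<t+b_t$.

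Let $R_n$ be the number of times that generation $K-1-n$ is computed after action $0$ of the repetition. Then
\[
H\sum_{t=1}^{K-1}\gamma^t(1-\gamma^{d_t})\le\sum_{t=1}^{K-1}\;\sum_{n=t}^{t+b_t-1}\gamma^n=\sum_{n=0}^{K-1}\gamma^nR_n ,
\]
and by Proposition~\ref{seam} the loss is at most
\begin{equation}
\label{period}
\frac{\epsilon}{1-\gamma^K}\Big(H+\sum_{n=0}^{K-1}\gamma^nR_n\Big)+H\gamma^k\Delta .
\end{equation}
By (b) and (c), $R_n\le j-1$, which proves Equation~\eqref{anyj}. Also $\sum_nR_n=C-(K-1)$, and hence
\[
\sum_{n=0}^{K-1}(j-R_n)=\binom{m+j-1}{m}+K-1=\binom{m+j}{m}-1 .
\]
For $j=\rho+1$ this exceeds $H$. The terms being nonnegative, we get $\sum_n\gamma^n(j-R_n)\ge\gamma^KH$. The parenthesis in Equation~\eqref{period} is therefore at most $H+jH(1-\gamma^K)-\gamma^KH=(\rho+2)H(1-\gamma^K)$.
\end{proof}

The upper bound extends to the errors that regression controls. Suppose that the errors are independent of the trajectory, and allow $s_0$ to be random. Let $\|g\|=\sup_\nu\E_\nu|g|$, where $\nu$ ranges over the laws of $(s_t,a_t)$ for all times and all policies. Since a policy may choose an action that maximizes $|g|$, we have $\E\max_a|g(s_t,a)|\le\|g\|$, and so $T$ is a $\gamma$-contraction for this seminorm (see \cite{munos,cj} for this argument). Conditionally on the errors, the proof of Proposition~\ref{seam} then applies with $\|\cdot\|$ in place of $\|\cdot\|_\infty$, and without shifts. If all the laws $\nu$ satisfy $\nu\le C_\mu\,\mu$ for a distribution $\mu$, Theorem~\ref{main}(i) thus holds with $\epsilon=2C_\mu^{1/p}\sup_e\|e\|_{p,\mu}$ and $\Delta=2\|q_*-q_0\|$, for every $p\ge1$.

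We now turn to the lower bounds. The idea is to make all functions underestimate the value of the optimal action, which leaves room to disguise a costly action as an optimal one. Each disguise uses up some of the room available to the parents of the functions that were deceived, while each redone backup gives some room back. We first show that an agent with little memory must redo many backups.

\begin{lemma}
\label{pebble}
In a run of an agent with memory $m$, let $g_1,\dots,g_L$ be nonempty names with the same first letter and strictly decreasing ages, such that $g_i$ is in a register at an instant $\theta_i$, with $\theta_1\le\dots\le\theta_L$. Assume that for each $i<L$, the names $g_1,\dots,g_i$ have at most $j$ distinct ancestors of age $|g_i|$. Then $L\le\binom{m+j-1}{j}$.
\end{lemma}

\begin{proof}
Let $\ell_i(g)$ be the longest ancestor of $g$ that has been computed by the instant $\theta_i$, and let $i'\ge i$. The name $\ell_i(g_{i'})$ is not $o$, because $g_i$ and $g_{i'}$ share their first letter. It is in a register at the instant $\theta_i$: indeed it is either $g_{i'}$ itself or a name that will be backed up later, and a discarded name never comes back. Hence
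\begin{equation}
\label{lines}
\#\{\ell_i(g_{i'}):i'\ge i\}\le m\qquad\text{for all }i .
\end{equation}
From now on we use the memory only through Equation~\eqref{lines}, and argue by induction on $m+j$.

The bound is trivial if $L\le1$. If $L\ge2$, let $h=\ell_1(g_L)$. Then $j\ge1$, and $m\ge2$ since $\ell_1(g_1)=g_1\ne h$. Split the sequence in two, according to whether $\ell_1(g_i)$ equals $h$.

If $\ell_1(g_{i'})\ne h$, then $\ell_i(g_{i'})\ne\ell_i(g_L)$ for all $i$, because $\ell_1\circ\ell_i=\ell_1$. The subsequence of these names thus satisfies the hypotheses with $(m-1,j)$.

The other subsequence ends with $g_L$ and does not contain $g_1$. For $i<L$ we have $|g_i|>|h|$. So the ancestors of age $|g_i|$ of its members have not been computed by the instant $\theta_1$, and they differ from that of $g_1$. This subsequence thus satisfies the hypotheses with $(m,j-1)$.

Altogether, $L\le\binom{m+j-2}{j}+\binom{m+j-2}{j-1}=\binom{m+j-1}{j}$.
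\end{proof}

We next describe the MDPs. By scaling, assume $\epsilon=1$. Fix an integer $N\ge1$, let $\Delta=(N+1)H$, and fix an agent. Set
\[
\lambda=\frac{1}{1-\gamma^m}\quad\text{for Theorem~\ref{offline}},\qquad \lambda=\max(\rho,1)\quad\text{for Theorem~\ref{main}(ii)}.
\]
In both cases $1\le\lambda\le H$. Let $\U$ be a finite set of names, closed under taking parents, that contains all those which the agent can compute up to its $N$-th action. On $\U$, define
\[
\delta(f,g)=\sum_{i=0}^{|f|-1}\gamma^i\,\ind[\sigma^if\ne\sigma^ig]\quad\text{if }|f|=|g|,\qquad\delta(f,g)=\infty\quad\text{otherwise}.
\]
This distance satisfies the triangle inequality and, for $f,g\ne o$,
\begin{equation}
\label{shift}
\delta(f,g)=\ind[f\ne g]+\gamma\,\delta(\sigma f,\sigma g).
\end{equation}
A \emph{profile} is a function $W$ on $\U$ that is $1$-Lipschitz for $\delta$ and satisfies $-\gamma^{|f|}NH\le W(f)\le H$ for all $f$.

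A \emph{profile MDP} is a tree rooted at $s_0$, in which each action leads deterministically to a new state, subject to the following rules.
\begin{itemize}
\item Each state carries a profile. That of $s_0$ is the constant $H$.
\item In a state with profile $W$, each action has a \emph{type} $(c,U)$. This is either the \emph{good} type $(0,W)$, or a \emph{bad} type $(\lambda,U)$, where $U\ge W$ and $U-\lambda$ is a profile. At least one action is good.
\item An action of type $(c,U)$ has reward $-c$ and leads to a state with profile
\begin{equation}
\label{next}
W'(g)=\min\Big\{H,\ \min_{f\ne o}\Big[\frac{U(f)-c}{\gamma}+\delta(\sigma f,g)\Big]\Big\}.
\end{equation}
\end{itemize}
The function $W'$ is indeed a profile. It is $1$-Lipschitz by the triangle inequality, and each finite term of the inner minimum has $|f|=|g|+1$, hence is at least $-\gamma^{|g|}NH$.

\begin{lemma}
\label{legal}
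In a profile MDP, set $q_f(s,a)=-U(f)$ for $f\in\U$, where $(c,U)$ is the type of $a$. Then $v_*=0$, $\spn{q_*-q_o}\le\Delta$, and $-1\le q_f-Tq_{\sigma f}\le0$ for all $f\ne o$.
\end{lemma}

\begin{proof}
Rewards are nonpositive and good actions have reward $0$, so $v_*=0$. Thus $(q_*-q_o)(s,a)=U(o)-c\in[-NH,H]$. In a state with profile $W$ we have $\max_aq_f(s,a)=-W(f)$. Therefore
\[
(q_f-Tq_{\sigma f})(s,a)=c+\gamma W'(\sigma f)-U(f)=\min\Big\{c+\gamma H-U(f),\ \min_{f'\ne o}\big[U(f')-U(f)+\gamma\,\delta(\sigma f',\sigma f)\big]\Big\}.
\]
The term $f'=f$ equals $0$. The first term is at least $\gamma H-H=-1$. The others are at least $-1$ by Equation~\eqref{shift}, since $U$ is $1$-Lipschitz.
\end{proof}

These functions are thus legal outcomes of the backups, with errors that are fixed in advance for each name. Names outside $\U$ are given zero error.

Let $W_t$ be the profile of $s_t$. Let $S_t$ consist of $o$ and of all the names that are in a register at some instant while the agent is in $s_t$. For a $1$-Lipschitz function $U\le H+\lambda$ and $S\subseteq\U$, define
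\[
U^S(g)=\min\Big\{H+\lambda,\ \min_{f\in S}\big[U(f)+\delta(f,g)\big]\Big\}.
\]
This is the classical maximal extension: it is the largest $1$-Lipschitz function bounded by $H+\lambda$ that agrees with $U$ on $S$. In particular, if $(\lambda,U)$ is a bad type, so is $(\lambda,U^S)$. We say that the agent is \emph{fooled} at time $t$ if its action has a bad type $(\lambda,U)$ with $U=U^{S_t}$. The key step is that, as long as the agent is fooled, the good action can be imitated again.

\begin{lemma}
\label{room}
If $t<N$ and the agent is fooled at times $0,\dots,t-1$, then $(\lambda,W_t^{S_t})$ satisfies the conditions for a bad type in $s_t$.
\end{lemma}

\begin{proof}
It suffices to show that
\begin{equation}
\label{goal}
W_t(f)-\lambda\ge-\gamma^{|f|}NH\qquad\text{for all }f\in S_t .
\end{equation}
Let $1\le n\le t$, and let $(\lambda,U)$ be the type played at time $n-1$. Since $U=U^{S_{n-1}}$ and $U\ge W_{n-1}$, Equation~\eqref{shift} shows that each $f'\ne o$ satisfies either $U(f')=H+\lambda$, or $U(f')\ge W_{n-1}(f)+\gamma\,\delta(\sigma f,\sigma f')$ for some $f\in S_{n-1}\setminus\{o\}$. Equation~\eqref{next} and the triangle inequality give
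\begin{equation}
\label{step}
W_n(g)\ge\min\Big\{H,\ \min_{f\in S_{n-1}\setminus\{o\}}\Big[\frac{W_{n-1}(f)-\lambda}{\gamma}+\delta(\sigma f,g)\Big]\Big\}.
\end{equation}

Take $f_t\in S_t$, and apply Equation~\eqref{step} backwards in time until reaching a value $W_\tau(f_\tau)=H$. This happens at $\tau=0$ at the latest. We obtain names $f_n\in S_n$, for $\tau\le n\le t$, with finite distances $\delta_n=\delta(\sigma f_{n-1},f_n)$, such that
\begin{equation}
\label{unroll}
\gamma^t\big(W_t(f_t)-\lambda\big)\ge\gamma^\tau H+\sum_{n=\tau+1}^{t}\gamma^n\delta_n-\lambda\sum_{n=\tau}^{t}\gamma^n .
\end{equation}
As the distances are finite, $|f_n|=D-n$ with $D=t+|f_t|$.

Cut $\{\tau,\dots,t\}$ into maximal intervals, called blocks, on which $f_n$ keeps the same first letter. If $f_t=o$, the index $t$ forms a block by itself. At the first index $n>\tau$ of a block, $\sigma f_{n-1}$ and $f_n$ have no common ancestor other than $o$, so that $\gamma^n\delta_n=\gamma^nH-\gamma^DH$. The right-hand side of Equation~\eqref{unroll} is therefore at least $-N\gamma^DH$ plus the sum, over the blocks $[a,b]$, of
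\[
X_{a,b}=\gamma^aH+\sum_{n=a+1}^{b}\gamma^n\delta_n-\lambda\sum_{n=a}^{b}\gamma^n .
\]
Equation~\eqref{goal} will follow once we show that $X_{a,b}\ge0$. This is clear if $a=b$, because $\lambda\le H$, and also if $\lambda=1$. We may thus assume that the block does not contain $o$, and two cases remain.

\emph{The agent is offline and $\lambda=\frac{1}{1-\gamma^m}$.} The names $f_a,\dots,f_b$ are distinct and lie in registers that never change, so there are at most $m$ of them. Hence $\lambda\sum_{n=a}^b\gamma^n\le\gamma^aH$.

\emph{The agent is arbitrary and $\lambda=\rho$.} For $a\le n\le b$, let $A_n$ be the number of distinct ancestors of age $D-n$ of $f_a,\dots,f_n$. These ancestors are the names $\sigma^{n-u}f_u$, for $a\le u\le n$. So at least $A_n-1$ indices $u\in(a,n]$ satisfy $\sigma^{n-u}(\sigma f_{u-1})\ne\sigma^{n-u}f_u$. Each such pair $(u,n)$ contributes its own term $\gamma^n$ to $\gamma^u\delta_u$. Consequently
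\[
X_{a,b}\ge\gamma^aH-\sum_{n=a}^b\gamma^n(\rho+1-A_n)\ge\gamma^a\Big(H-\sum_{j=1}^{\rho}\#\{n\in[a,b]:A_n\le j\}\Big).
\]
Lemma~\ref{pebble} applies to the subsequence of the $f_n$ such that $A_n\le j$. The last sum is thus at most
\[
\sum_{j=1}^{\rho}\binom{m+j-1}{j}=\binom{m+\rho}{m}-1\le H .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{offline} and~\ref{main}(ii)]
Since $v_*=0$ and rewards are nonpositive, a run in which the agent is fooled at all times $t<N$ loses at least $\lambda H(1-\gamma^N)$.

\emph{Deterministic agents.} We build a profile MDP with two actions along the run. In $s_t$, answer every evaluation of a function $q_f$ with the value $-W_t(f)$ for both actions. This is consistent with both actions being good, so the agent eventually picks one, and this determines $S_t$. Give the chosen action the type $(\lambda,W_t^{S_t})$, as Lemma~\ref{room} allows, and give the other one the good type. The answers were correct, because $W_t^{S_t}=W_t$ on $S_t$. Do this for all $t<N$, and make both actions good in all other states. The agent is fooled at all times $t<N$.

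\emph{Randomized agents.} The set $S_t$ can no longer be predicted, so we offer all disguises at once. Fix an integer $M\ge2$, and consider a state of depth less than $N$ with profile $W$. Let $V$ consist of $H+\lambda$ and of all smaller numbers that are a value of $W$ plus a finite, possibly empty, sum of distances. This set is finite, since $\U$ is finite and nonzero distances are at least $1$. The functions with values in $V$ include $W$, and the maps $U\mapsto U^S$ keep values in $V$.

List the bad types with values in $V$ as $(\lambda,U_1),(\lambda,U_2),\dots$, by nondecreasing $\sum_fU_i(f)$. Give the state one good action and, for each $i$, $M^i$ actions of type $(\lambda,U_i)$. Number these actions in a uniformly random order, independently for each state. Deeper states get a single good action. States are presented to the agent as sequences of action numbers.

Let $t<N$. Condition on the random choices of the agent and on the orders at depths less than $t$, and suppose that the agent has been fooled so far. All it can learn about the order in $s_t$ is the table of values $q_f(s_t,\cdot)$, $f\in S_t$. Any other order that gives the same values for these names leads, operation by operation, to the same set $S_t$ and to the same action number. Conditionally on this table, the chosen action is thus uniform in its \emph{class}, that is, among the actions whose function $U$ has the same restriction to $S_t$.

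All members of this class have the same extension $\bar U=U^{S_t}$, and $(\lambda,\bar U)$ is a bad type. This is immediate if the class contains a bad action, and follows from Lemma~\ref{room} if it contains the good one. So $\bar U=U_i$ for some $i$, and the corresponding $M^i$ actions belong to the class. As $\bar U$ dominates pointwise the functions of the class, its other bad types have smaller indices. The class therefore has at most $1+M+\dots+M^{i-1}\le M^i/(M-1)$ other members. Hence the agent is fooled at time $t$ with probability at least $1-1/M$.

Averaged over the orders, the loss is at least $(1-N/M)\,\lambda H(1-\gamma^N)$, and so the same holds for some fixed choice of the orders. In both cases, we conclude by taking $N$, and then $M$, large enough. The choice of $N$, and hence of $\Delta$, does not depend on the agent.
\end{proof}

The lower bounds have three limits. First, Theorem~\ref{main}(ii) uses the fact that a backup cannot be reproduced. If it can, an agent may rebuild the iterates of Theorem~\ref{loop} from $q_0$ at each step, and memory only trades against time. Second, agents obtain functions by backups alone. This is the operation that a function class with small inherent Bellman error is known to support \cite{ms}, but richer classes support more. With tables, for instance, one can store pointwise maxima, as in the monotone Value Iteration of \cite{swwy}. Third, our construction against randomized agents uses very many actions, and we do not know whether randomization helps when their number is bounded.

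We close with the relation to earlier work. Periodic policies were introduced in this setting in \cite{scherrer,sl}, following Kakade's finite-horizon analysis \cite{kakade}. Lesner and Scherrer \cite{ls} proved that the bound is attained by these particular policies, whereas Theorem~\ref{offline} rules out every other use of $m$ iterates. A linear loss with stationary policies has been obtained from other primitives: by minimizing the Bellman residual over a whole class \cite{xj}, or by approximate policy evaluation, again with an $H$-fold memory cost \cite{capi}. The procedure \Play{} is Griewank's binomial checkpointing for reverse-mode differentiation \cite{griewank}, and Lemma~\ref{pebble} adapts the known optimality of that schedule \cite{griewank,gpr} to genealogies. Checkpointing has also been used in exact dynamic programming \cite{bmr}. For $m=2$, our agent replans over a shrinking horizon, much like the updated multistep predictive control of \cite{gp}. In the work on checkpointing, recomputation is exact and costs only time. We are not aware of an earlier result showing that the same binomial law governs the propagation of errors, or that it bounds the loss of arbitrary agents.

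\end{document}
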